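# On the Cube-Root Rate for CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block solvers for top-$k$ canonical correlation analysis (CCA) that store only $O(dk)$ numbers. Accelerated alternating least-squares and LazyCCA use $\tilde O(k\sqrt{\kappa/\rho})$ products with the covariance matrices, where $\kappa$ is the condition number and $\rho$ is the relative singular value gap. We give a solver that uses $\tilde O(Q)$ products in $\tilde O(Q/k)$ sequential passes, where

$$Q=\min_{\ell\ge0,\ j\ge k}\Big(\ell+j\sqrt{\kappa_\ell/\rho_j}\Big).$$

Here $\kappa_\ell$ is the condition number without the $\ell$ largest eigenvalues, and $\rho_j$ is the relative gap between the $k$-th and $(j+1)$-th canonical correlations. The earlier rate is the case $\ell=0$, $j=k$. On every input $Q=O((k^2\bar\kappa/\Delta)^{1/3})$, where $\bar\kappa$ is the trace condition number and $\Delta$ is the absolute gap. The solver needs no estimate of any singular value. We also prove that $Q$ is optimal up to logarithmic factors, for every spectral profile, among randomized algorithms that use covariance products.

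## 1 Introduction

Canonical correlation analysis looks for the directions along which two views of the same samples are most correlated. Let $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$ hold the two views, and put

$$C_{xy}=\tfrac1nXY^\top,\qquad C_{xx}=\tfrac1nXX^\top+r_xI,\qquad C_{yy}=\tfrac1nYY^\top+r_yI,$$

where $r_x,r_y\ge0$ and $C_{xx},C_{yy}\succ0$. The $k$-CCA problem is

$$\max_{\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k}\operatorname{tr}(\Phi^\top C_{xy}\Psi).\tag{1}$$

Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$, continued by zeros. If $\bar U,\bar V$ contain its top $k$ singular vectors, then $(U,V)=(C_{xx}^{-1/2}\bar U,C_{yy}^{-1/2}\bar V)$ solves (1). Throughout, $\Delta=\sigma_k-\sigma_{k+1}>0$, $\rho=\Delta/\sigma_k$ and $d=\max\{d_x,d_y\}$. We write $\kappa$ for the larger condition number of $C_{xx},C_{yy}$, and $\mathrm{nnz}(X,Y)$ for the number of nonzero data entries.

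Xu and Li (2021, Theorem 3.1) proved that alternating least-squares with momentum, called accALS, approximates $(U,V)$ in time

$$\tilde O\Big(\big(k\,\mathrm{nnz}(X,Y)\sqrt\kappa+dk^2\big)/\sqrt\rho\Big),$$

provided that the momentum parameter equals $\sigma_{k+1}^4/4$. The leading term comes from about $k\sqrt{\kappa/\rho}$ covariance products: each of $1/\sqrt\rho$ iterations solves least-squares problems anew.

In this work we remove that nesting. Our solver, RatCCA, solves only polylogarithmically many linear systems. Each is indefinite and carries both the ill-conditioning and the small gap. A three-term block recurrence handles the two together, and it removes far more outlying eigenvalues than the number of vectors it stores. The results are as follows.

- The number of products falls from $\tilde O(k\sqrt{\kappa/\rho})$ to $\tilde O(Q)$, with the same $O(dk)$ memory (Theorem 3.1).
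- In terms of the trace condition number, the exponent of the gap falls from $1/2$ to $1/3$. It is smaller still when the spectra decay quickly (Corollary 3.5).
- Both $Q$ and the exponent $1/3$ are optimal for algorithms that use covariance products (Theorem 4.1).

As in Xu and Li (2021), the analysis assumes exact arithmetic.

Section 2 reviews earlier solvers and the ideas we borrow. Section 3 presents the algorithm and its analysis, Section 4 gives the lower bound, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Related Work

We begin with offline CCA solvers. CCALin (Ge et al., 2016) uses $\tilde O(k\sqrt\kappa/\rho)$ products. Wang et al. (2016) applied shift-and-invert to $1$-CCA. LazyCCA (Allen-Zhu and Li, 2017) reaches $\tilde O(k\sqrt{\kappa/\rho})$ by finding one component at a time, and accALS does so for the whole block at once. This is the best published product count for $k$-CCA that we know of. Analyses of the noisy power method with momentum (Mai and Johansson, 2019; Aguié et al., 2026) also have a square-root dependence on the gap. Variants that sample individual data points are discussed in Remark 2.

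The quantities $\kappa_\ell$ and $\rho_j$ are familiar from methods that use more memory. Deflation and low-rank preconditioning remove $\ell$ large eigenvalues by storing $\ell$ vectors (Lu and Foster, 2014; Frangella et al., 2023). Oversampling gives $\rho_j$ by iterating on $j$ vectors (Musco and Musco, 2015). We obtain both effects with $O(k)$ vectors.

Our inner solver is a standard block minimal residual method (O'Leary, 1980). Axelsson and Lindskog (1986) analyzed the effect of outliers on conjugate gradients, and Spielman and Woo (2009) derived a cube-root bound from a trace bound in this way. For $k=1$ the shifted systems can be kept positive definite, so those ideas apply directly. The block case leads to indefinite systems, and the cost of the outliers must be shared among the columns. A related cube-root trade-off appears in low-rank approximation (Bakshi et al., 2022).

We take the idea of appending Gaussian columns to the right-hand side from Chen et al. (2025b). That a small random block can imitate a large one was shown by Meyer et al. (2024) and Chen et al. (2025a), with bounds that involve the separation of eigenvalues; see also Shao (2025) and arXiv:2612.20030. Polynomial anti-concentration was applied to Krylov matrices by Nie (2022). We prove the version of this principle that we need in Lemma A.1. Our geometrically spaced shifts are classical (Peaceman and Rachford, 1955). The lower bound uses the Wishart method of Braverman et al. (2020), in the rectangular form of Zhang et al. (2026).

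## 3 Proposed Algorithm and Analysis

### 3.1 Algorithm

Let $D=d_x+d_y$ and $m=k+1$, and define

$$A=\begin{pmatrix}0&C_{xy}\\C_{xy}^\top&0\end{pmatrix},\quad B=\begin{pmatrix}C_{xx}&0\\0&C_{yy}\end{pmatrix},\quad M=B^{-1/2}AB^{-1/2},\quad H_z=zB-A.$$

The nonzero eigenvalues of $M$ are the numbers $\pm\sigma_i\neq0$. Its top $k$ eigenvectors are the columns of $(\bar U;\bar V)/\sqrt2$.

The algorithm takes an integer $\Lambda$, which only has to exceed a logarithm of the problem parameters. We set

$$J=15\Lambda,\qquad q=20\Lambda,\qquad\eta=2^{-120\Lambda}.$$

These constants have not been optimized. For a threshold $s\in(0,1)$, consider the filter

$$F(x)=\prod_{i=-1}^Jf_i(x),\qquad f_i(x)=\frac{x-s+2^{-i}}{s+2^{-i}-x}.\tag{2}$$

It amplifies the eigenvalues above $s$ and damps those below $s$. Applying $f_i(M)$ to $B^{1/2}Z$ amounts to replacing $Z$ by the solution $Z'$ of $H_{s+2^{-i}}Z'=-H_{s-2^{-i}}Z$.

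Algorithm 1 finds a threshold between $\sigma_{k+1}$ and $\sigma_k$ by bisection. A threshold that is too low can make the systems expensive, so every solve has a budget $T$, and a timeout raises the threshold.

The algorithm also searches over the relative scale of the views. Replacing $(X,r_x)$ by $(cX,c^2r_x)$, or doing the same to $Y$, changes no canonical correlation, subspace or angle. Below, $\operatorname{orth}$ is Gram–Schmidt in the $B$ inner product, with any dependent column replaced by zero, and $Z_c$ denotes the first $c$ columns of $Z$.

**Algorithm 1: RatCCA.** *Input:* $X,Y,r_x,r_y,k,\Lambda$.

For $T=1,2,4,\dots,2^\Lambda$, and within each $T$ for $g=-\Lambda,\dots,\Lambda$, rescale the views so that $(C_{xx})_{11}=1$ and $(C_{yy})_{11}=2^g$. Set $[s_-,s_+]=[0,1]$ and run the following *test* $2\Lambda+2$ times.

1. Draw $s$ uniformly from the middle third of $[s_-,s_+]$. Draw a standard Gaussian $\Omega\in\mathbb R^{D\times m}$ and set $Z=\operatorname{orth}(\Omega)$.
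2. Perform $q$ *sweeps*. A sweep sets $Z\leftarrow\mathrm{Solve}(H_{s+2^{-i}},-H_{s-2^{-i}}Z,T)$ for $i=-1,\dots,J$, and then sets $Z\leftarrow\operatorname{orth}(Z)$. If a call times out, set $s_-\leftarrow s$ and end the test.
3. If $Z^\top H_sZ\prec0$, set $s_-\leftarrow s$ and end the test.
4. If $Z_k^\top H_sZ_k\not\prec0$, set $s_+\leftarrow s$ and end the test.
5. Split $Z_k=(\Phi;\Psi)$. Orthonormalize $\Phi$ and $\Psi$ in the original metrics $C_{xx}$ and $C_{yy}$, and **return** them.

**Algorithm 2: $\mathrm{Solve}(H,R,T)$.**

Draw a standard Gaussian $G\in\mathbb R^{D\times m}$. Set $\tilde P_1=[R,G]$, $\tilde W_1=H\tilde P_1$, $Z=0$ and $E=R$, and let $P_0,W_0$ be empty. For $t=1,\dots,T$:

1. Find $N_t$ such that $W_t=\tilde W_tN_t$ is an orthonormal basis of the range of $\tilde W_t$. Set $P_t=\tilde P_tN_t$.
2. Set $Z\leftarrow Z+P_tW_t^\top R$ and $E\leftarrow E-W_tW_t^\top R$. If $\|E\|_F\le\eta\|R\|_F$, **return** $Z$.
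3. Compute $S=HW_t$ and set
$$\tilde W_{t+1}=S-W_tW_t^\top S-W_{t-1}W_{t-1}^\top S,\qquad\tilde P_{t+1}=W_t-P_tW_t^\top S-P_{t-1}W_{t-1}^\top S.$$

If the loop finishes, report a timeout.

Step 3 is the block Lanczos recurrence. Since $H$ is symmetric, $[W_1,\dots,W_t]$ is an orthonormal basis of

$$\mathcal K_t=\operatorname{range}\big[H[R,G],\dots,H^t[R,G]\big].$$

By induction $HP_t=W_t$. Hence $E=R-HZ$, and $\|E\|_F$ is the distance from $R$ to the matrices with columns in $\mathcal K_t$. Each block has at most $2m$ columns, and only a constant number of blocks is kept.

### 3.2 Analysis

**Notions and notations.** Eigenvalues $\lambda_i(\cdot)$ are in descending order, with $\lambda_i=\lambda_{\min}$ when $i$ exceeds the dimension. For integers $\ell\ge0$ and $j\ge k$, define

$$\kappa_\ell=\max\Big\{\frac{\lambda_{\ell+1}(C_{xx})}{\lambda_{\min}(C_{xx})},\frac{\lambda_{\ell+1}(C_{yy})}{\lambda_{\min}(C_{yy})}\Big\},\qquad\rho_j=1-\frac{\sigma_{j+1}}{\sigma_k},\qquad Q=\min_{\ell\ge0,\,j\ge k}\Big(\ell+j\sqrt{\frac{\kappa_\ell}{\rho_j}}\Big).$$

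Thus $\kappa_0=\kappa$ and $\rho_k=\rho$. Let $\theta$ be the largest principal angle between $\Phi$ and $U$ in the metric $C_{xx}$, or between $\Psi$ and $V$ in the metric $C_{yy}$, whichever is larger.

A *covariance product* multiplies one vector by $C_{xx}$, $C_{yy}$, $C_{xy}$ or $C_{xy}^\top$. A *pass* reads the samples once, in any order. One pass performs $O(k)$ products in $O(k\,\mathrm{nnz}(X,Y)+dk)$ operations and $O(dk)$ memory.

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1/2]$ and $\Lambda\ge\log_2\frac{D\kappa}{\Delta\epsilon\delta}$. With probability at least $1-\delta$, Algorithm 1 returns $\Phi,\Psi$ with $\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I$ and $\sin\theta\le\epsilon$. It does so using $O(\Lambda^5Q)$ covariance products in $O(\Lambda^5Q/k)$ passes, with running time*

$$O\big(\Lambda^5\,Q\,(\mathrm{nnz}(X,Y)+dk)\big).$$

*It stores $O(dk)$ numbers. All implied constants are absolute.*

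**Proof.** Note that $\Lambda\ge3$ and $2\le m\le D\le2^\Lambda$. When $g=0$, the smallest eigenvalues of $C_{xx}$ and $C_{yy}$ both lie in $[2^{-\Lambda},1]$. Hence for some $|g|\le\Lambda$ they are within a factor of $2$ of each other. Call such a $g$ *balanced*. For every $g$, the spectrum of $B$ lies in $[2^{-2\Lambda},2^{2\Lambda}]$.

Write $\lambda=\lambda_{\min}(B)$ and $\bar\sigma=(\sigma_k+\sigma_{k+1})/2$. The first lemma locates the spectrum of the shifted matrices.

**Lemma 3.2.** *Let $g$ be balanced, $z\ge\bar\sigma$, $\ell\ge0$ and $j\ge k$. Then $H_z$ has at most $j$ eigenvalues below $a=z\rho_j\lambda/2$, and at most $2\ell+k$ eigenvalues above $b=4z\kappa_\ell\lambda$.*

The second lemma bounds the cost of one solve. Both outlier counts are divided by the block size, and the upper count is not multiplied by $\sqrt{b/a}$.

**Lemma 3.3.** *Let $\eta=2^{-L}$, $2\le m\le D\le2^L$ and $0<a\le b$. Suppose that the symmetric matrix $H\in\mathbb R^{D\times D}$ has at most $n_-$ eigenvalues below $a$, at most $n_+$ above $b$, and none of modulus less than $\eta b$. For every fixed $R\in\mathbb R^{D\times m}$, with probability at least $1-\eta$, Algorithm 2 meets its stopping condition within*

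$$O\Big(L\Big[\frac{n_+}m+\Big(1+\frac{n_-}m\Big)\sqrt{b/a}\Big]\Big)$$

*steps.*

Put $\gamma=2^{-J}$. Call $s$ *regular* if $s$ and all the poles $s+2^{-i}$, $-1\le i\le J$, are at distance at least $\gamma$ from the spectrum of $M$. Let $n_s$ be the number of eigenvalues of $M$ above $s$.

**Lemma 3.4.** *Fix $g$ and a regular $s$. With probability at least $1-2^{-6\Lambda}$ over $\Omega$, the following holds whenever the test has no timeout. For $c\in\{k,k+1\}$, the final block satisfies $Z_c^\top H_sZ_c\prec0$ if and only if $n_s\ge c$. If $n_s=k$, both blocks in step 5 have rank $k$ and $\sin\theta\le\epsilon$.*

We now combine the lemmas. There are at most $(\Lambda+1)(2\Lambda+1)(2\Lambda+2)\le2^{3\Lambda}$ tests. A test that does not return multiplies $s_+-s_-$ by a factor in $[1/3,2/3]$. So $s$ is always uniform on an interval of length at least $3^{-2\Lambda-2}\ge2^{-5\Lambda}$. It fails to be regular with probability at most $2\gamma D(J+3)2^{5\Lambda}\le2^{-6\Lambda}$.

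Fix $\ell,j$ attaining $Q$, and consider a test with balanced $g$ and regular $s\ge\bar\sigma$. Every pole $z$ lies in $[\bar\sigma,3]$, so Lemma 3.2 applies, with $b/a=8\kappa_\ell/\rho_j$ and $b\le12\kappa\lambda$. Since $H_z=B^{1/2}(zI-M)B^{1/2}$, its eigenvalues have modulus at least $\gamma\lambda\ge\eta b$.

By Lemma 3.3, each call in this test needs at most $T_0=O(\Lambda Q/k)$ steps, except with probability $\eta$. We may take $T_0\le D$, because the columns of $R$ lie in $\mathcal K_D$ by the Cayley–Hamilton theorem. If $T\ge T_0$, the test therefore times out with probability at most $q(J+2)\eta\le2^{-6\Lambda}$.

By a union bound, the following all hold with probability at least $1-3\cdot2^{-3\Lambda}\ge1-\delta$:

- every threshold is regular;
- the conclusion of Lemma 3.4 holds in every test;
- no test with balanced $g$, $T\ge T_0$ and $s\ge\bar\sigma$ times out.

Assume this event. A test returns only if $n_s=k$, so any output is correct.

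Suppose the algorithm reaches a bisection with balanced $g$ and $T\ge T_0$. There $s_+$ is lowered to $s$ only if $n_s<k$, which means $s\ge\sigma_k$. Likewise, $s_-$ is raised to $s$ only after a timeout or if $n_s>k$, and both imply $s<\bar\sigma$. Hence $[s_-,s_+]$ always contains $[\bar\sigma,\sigma_k]$, which has length $\Delta/2$. Since $(2/3)^{2\Lambda+2}<\Delta/2$, one of these tests returns.

The budgets used thus sum to $O(T_0)$. For each budget there are $O(\Lambda^2)$ tests, each with $O(\Lambda^2)$ calls to Algorithm 2. This gives $O(\Lambda^4T_0)=O(\Lambda^5Q/k)$ passes. Each pass performs $O(k)$ products and is followed by $O(dk^2)$ further operations. ∎

To make $Q$ explicit, define the trace condition number

$$\bar\kappa=\max\Big\{\frac{\|X\|_F^2}{n\lambda_{\min}(C_{xx})},\frac{\|Y\|_F^2}{n\lambda_{\min}(C_{yy})}\Big\}.$$

It is at most the quantity $\bar\kappa$ in Table 1 of Xu and Li (2021), which uses the largest squared sample norm in place of the average.

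**Corollary 3.5.** *On every input, $Q\le2\min\{n,d\}$ and*

$$Q=O\Big(\min\Big\{\frac{\bar\kappa}{\sigma_k},\ \Big(\frac{k^2\bar\kappa}\Delta\Big)^{1/3}\Big\}\Big).\tag{3}$$

*More generally, suppose that $\alpha\ge1$, that $\lambda_i(XX^\top/n)\le(\nu/i)^\alpha\lambda_{\min}(C_{xx})$ for all $i\le d_x$, and that the same holds for $Y$. Then*

$$Q=O\big(\min\{\nu\sigma_k^{-1/\alpha},\ (k^2\nu^\alpha/\Delta)^{1/(2+\alpha)}\}\big).$$

**Proof.** For $\ell=j=\min\{n,d\}$ we have $\kappa_\ell=\rho_j=1$, which gives the first bound. The decay hypothesis always holds with $\alpha=1$ and $\nu=\bar\kappa$, so it remains to prove the last bound.

Since $r_x\le\lambda_{\min}(C_{xx})$, and likewise for $Y$, we have $\kappa_\ell\le1+(\nu/(\ell+1))^\alpha$. Next, $C$ is the product of $C_{xx}^{-1/2}X/\sqrt n$ and $Y^\top C_{yy}^{-1/2}/\sqrt n$. The $i$-th singular value of each factor is at most $(\nu/i)^{\alpha/2}$. Weyl's inequality for products gives $\sigma_{2i-1}\le(\nu/i)^\alpha$, and hence $\sigma_i\le(2\nu/i)^\alpha$.

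Put $\tau=\nu\sigma_k^{-1/\alpha}$, so that $\tau\ge\nu$ and $\tau\ge k/2$. The choice $\ell=j=\lceil4\tau\rceil$ gives $\kappa_\ell\le2$ and $\rho_j\ge1/2$. Thus $Q=O(\tau)$.

The number $\ell_*=(k^2\tau^\alpha/\rho)^{1/(2+\alpha)}=(k^2\nu^\alpha/\Delta)^{1/(2+\alpha)}$ is a weighted geometric mean of $\tau$ and $k/\sqrt\rho$. If $\tau\le\ell_*$, we are done. Otherwise $k/\sqrt\rho\le\ell_*$, and we choose $j=k$ and $\ell=\lfloor\ell_*\rfloor$. Then

$$\frac{k^2\kappa_\ell}\rho\le\frac{k^2}\rho+\frac{k^2\tau^\alpha}{\rho\,\ell_*^\alpha}\le2\ell_*^2,$$

so $Q\le3\ell_*$. ∎

**Table 1.** Covariance products, up to logarithmic factors. The last column takes $\kappa\asymp\bar\kappa\asymp1/r$ and $\sigma_k\asymp1$, as can occur for unit-norm samples with regularization $r$.

| Solver | General bound | Normalized data |
|---|---|---|
| CCALin | $k\sqrt\kappa/\rho$ | $k\,r^{-1/2}\rho^{-1}$ |
| accALS, LazyCCA | $k\sqrt{\kappa/\rho}$ | $k\,r^{-1/2}\rho^{-1/2}$ |
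| The same, with the outlier bound for inner conjugate gradients | $k\min_\ell(\ell+\sqrt{\kappa_\ell})/\sqrt\rho$ | $k\,r^{-1/3}\rho^{-1/2}$ |
| RatCCA | $Q$ | $k^{2/3}r^{-1/3}\rho^{-1/3}$ |

**Remark 1.** Since $Q\le k\sqrt{\kappa/\rho}$, the product and pass counts are never worse than those of accALS, up to logarithms. The theorem also drops the assumption that $\sigma_{k+1}$ is known, and its bound does not depend on the iterates. There are two costs. Our logarithmic factor is larger, and we spend $O(dk^2)$ operations on every pass rather than on every outer iteration. The latter is of lower order when $\mathrm{nnz}(X,Y)\ge dk$, which includes all dense data.

**Remark 2.** Solvers that sample or sketch the data are outside the covariance product model. With accelerated variance reduction, accALS and LazyCCA do the work of $\tilde O((1+\sqrt{\kappa'/n})/\sqrt\rho)$ block passes, where $\kappa'\ge\bar\kappa$ is defined by the largest sample norm. Sketched preconditioners (Dereziński et al., 2025) can also reduce the inner cost. These bounds keep the factor $\rho^{-1/2}$, as does the doubly stochastic version of LazyCCA. Bound (3) is smaller for sufficiently small gaps, while they can be smaller for moderate gaps and large $n$.

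## 4 Lower Bound

A *solver* for a class of inputs is a randomized adaptive algorithm that sees the data only through covariance products and achieves $\sin\theta\le1/2$ with probability at least $2/3$ on each input of the class. Its memory and arithmetic are unrestricted. We count its products in the worst case.

**Theorem 4.1.** *There is an absolute constant $c_*$ such that the following hold.*

*(a) Fix any input with $Q\ge c_*k$. Consider all inputs whose parameters, marked by primes, satisfy $d'\le d$, $\sigma_k'=\sigma_k$, and*

$$\kappa'_\ell\le\kappa_\ell\ \text{ for all }\ell\ge0,\qquad\rho'_j\ge\min\{\rho_j,1/4\}\ \text{ for all }j\ge k.$$

*Every solver for this class needs $\Omega(Q)$ products.*

*(b) Let $0<\rho\le1/4$, and suppose that $N_*=\min\{\bar\kappa,(k^2\bar\kappa/\rho)^{1/3}\}\ge c_*k$. Every solver for the inputs with $\sigma'_k=1/2$, $\rho'\ge\rho$ and $\bar\kappa'\le\bar\kappa$ needs $\Omega(N_*)$ products.*

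Every input in (a) has $Q'\le2Q$, so (a) matches Theorem 3.1. Part (b) matches (3).

**Proof.** Let $N\ge100k$, let $G\in\mathbb R^{N\times(N-k)}$ be standard Gaussian, and put $W=GG^\top/(9N)$. We use two known facts.

- After $p\le N-k$ adaptive products with $W$, any rank-$k$ orthogonal projector $P$ output by a randomized algorithm satisfies $\mathbb E\operatorname{tr}(P\,\Pi_{\ker W})\le2k(p+k)/(N-p)$. Here $\Pi_{\ker W}$ projects onto the kernel (Zhang et al., 2026, Theorem 4.6).
- For $N-j\ge2$, the smallest singular value of an $N\times(N-j)$ standard Gaussian matrix is at most $(j+1)/(10e\sqrt N)$ with probability at most $10^{-(j+1)}$ (Halko et al., 2011, Proposition A.3).

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $W$. Deleting columns of $G$ can only decrease them. Apply the second fact to the first $N-j$ columns for each $k\le j\le N/2$, and use monotonicity for larger $j$. Also, $\|G\|_2\le3\sqrt N$ except with probability $e^{-N/2}$. Hence, with probability at least $0.98$,

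$$0\preceq W\preceq I,\qquad\mu_{j+1}\ge c_0j^2/N^2\quad(k\le j<N),\qquad c_0=(60e)^{-2}.\tag{4}$$

Take $w\ge1$ and $\beta\in(0,1]$. On the event (4), the matrix

$$\begin{pmatrix}\beta I+(w-1)W&\beta(I-W)\\\beta(I-W)&\beta I\end{pmatrix}$$

is positive semidefinite, so it is the empirical second-moment matrix of $2N$ samples. With $r_x=r_y=1-\beta$, these samples have

$$C_{xx}=I+(w-1)W,\qquad C_{yy}=I,\qquad C_{xy}=\beta(I-W).$$

The canonical correlations are

$$\sigma'_i=\frac{\beta(1-\mu_i)}{\sqrt{1+(w-1)\mu_i}}\le\frac\beta{\sqrt{1+w\mu_i}}.$$

Since $1-(1+x)^{-1/2}\ge\frac14\min\{1,x\}$ for $x\ge0$, this input satisfies

$$\sigma'_k=\beta,\qquad\kappa'\le w,\qquad\bar\kappa'\le Nw,\qquad\rho'_j\ge\tfrac14\min\{1,c_0wj^2/N^2\}\quad(j\ge k).\tag{5}$$

Its canonical subspace $V$ is $\ker W$. A successful output therefore gives a projector $P=\Psi\Psi^\top$ with $\operatorname{tr}(P\,\Pi_{\ker W})\ge3k/4$.

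Each covariance product can be simulated by one product with $W$. If at most $N/100$ products are used, the first fact and Markov's inequality bound the probability of such an overlap by $0.06$. This is less than $0.98\cdot2/3$. So any solver for a class containing these inputs needs more than $N/100$ products.

It remains to choose $N$, $w$ and $\beta$. Let $c_1=\sqrt{c_0}/4$ and $c_*=100/c_1$.

For (a), take $N=\lfloor c_1Q\rfloor$, $w=\kappa_N$ and $\beta=\sigma_k$. Then $N\le d$ by Corollary 3.5. We have $\kappa'_\ell\le\kappa_N\le\kappa_\ell$ for $\ell\le N$, and $\kappa'_\ell=1$ for larger $\ell$. By the definition of $Q$, every $j\ge k$ satisfies

$$j\sqrt{w/\rho_j}\ge Q-N\ge N/(2c_1).$$

Thus $c_0wj^2/N^2\ge4\rho_j$, and (5) gives $\rho'_j\ge\min\{\rho_j,1/4\}$.

For (b), take $N=\lfloor c_1N_*\rfloor$, $w=\bar\kappa/N\ge1$ and $\beta=1/2$. Then $\bar\kappa'\le\bar\kappa$. Moreover $c_0wk^2/N^2\ge c_0\rho/c_1^3\ge4\rho$, so $\rho'\ge\rho$. ∎

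## 5 Conclusion

Up to logarithmic factors, $Q$ is the number of covariance products that $k$-CCA requires for a given spectral profile, and $O(dk)$ memory suffices to attain it. The square-root rate of accelerated alternating least-squares is one term in the minimum that defines $Q$. Under a trace bound, the optimal exponent of the gap is $1/3$.

We make no claim about practical speed or floating-point behavior. Rounding is known to weaken the removal of outliers by short recurrences (Musco et al., 2018). Whether the same pass count is possible with $\tilde O(dk)$ bits remains open, as does the optimal power of $\Lambda$.

## References

- P. Aguié, M. Even and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017.
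- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
- A. Bakshi, K. Clarkson and D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. *STOC*, 2022.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- T. Chen, E. Epperly, R. Meyer, C. Musco and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025a.
- T. Chen, C. Huber, E. Lin and H. Zaid. Preconditioning without a preconditioner. arXiv:2501.18717, 2025b.
- M. Dereziński, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.
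- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9, 1988.
- Z. Frangella, J. Tropp and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.* 44, 2023.
- R. Ge, C. Jin, S. Kakade, P. Netrapalli and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*, 2016.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
- Y. Lu and D. Foster. Large scale canonical correlation analysis with iterative least squares. *NIPS*, 2014.
- V. Mai and M. Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.
- R. Meyer, C. Musco and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*, 2024.
- C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NIPS*, 2015.
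- C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. *SODA*, 2018.
- Z. Nie. Matrix anti-concentration inequalities with applications. *STOC*, 2022.
- D. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.* 29, 1980.
- D. Peaceman and H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM* 3, 1955.
- N. Shao. A structural bound for cluster robustness of randomized small-block Lanczos. arXiv:2507.10144, 2025.
- Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030, 2026.
- D. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.
- W. Wang, J. Wang, D. Garber and N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. *NIPS*, 2016.
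- Z. Xu and P. Li. On the faster alternating least-squares for CCA. *AISTATS*, 2021.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## Appendix: Proofs of the Lemmas

### A.1 Proof of Lemma 3.2

At most $j$ eigenvalues of $M$ exceed $\sigma_{j+1}$. So on a subspace of codimension at most $j$,

$$x^\top H_zx\ge(z-\sigma_{j+1})\,x^\top Bx.$$

Since $z\ge(\sigma_k+\sigma_{j+1})/2$,

$$1-\frac{\sigma_{j+1}}z\ge\frac{\sigma_k-\sigma_{j+1}}{\sigma_k+\sigma_{j+1}}\ge\frac{\rho_j}2.$$

Thus $x^\top H_zx\ge a\|x\|^2$ on that subspace.

Only $k$ eigenvalues of $M$ are below $-\sigma_{k+1}$, and $\sigma_{k+1}\le z$. So $x^\top H_zx\le2z\,x^\top Bx$ on a subspace of codimension $k$. Because $g$ is balanced, $x^\top Bx\le2\kappa_\ell\lambda\|x\|^2$ on a subspace of codimension at most $2\ell$. On the intersection, $x^\top H_zx\le b\|x\|^2$. Both claims now follow from the Courant–Fischer theorem. ∎

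### A.2 An interpolation lemma

We use the inequality of Carbery and Wright (2001, Theorem 8). If $f$ is a nonzero polynomial of degree at most $p$ in independent standard Gaussians, then

$$\Pr\big[|f|\le\xi(\mathbb Ef^2)^{1/2}\big]\le c\,p\,\xi^{1/p}$$

for all $\xi>0$, where $c$ is an absolute constant.

**Lemma A.1.** *Let $m\ge2$, $u\ge t\ge1$ and $N\le tm$ be integers, and let $\delta\in(0,1/2]$. Let $y_1,\dots,y_N\in[-1,1]$, and let $g_1,\dots,g_N$ be independent standard Gaussian row vectors in $\mathbb R^m$. With probability at least $1-\delta$, there are $\Theta_0,\dots,\Theta_{t-1}\in\mathbb R^{m\times m}$ with*

$$y_i^ug_i=\sum_{e<t}y_i^e\,g_i\Theta_e\quad(1\le i\le N),\qquad\sum_e\|\Theta_e\|_F^2\le(um/\delta)^{O(t)}.$$

**Proof.** By adding nodes and rows, we may assume $N=tm$. It suffices to treat distinct nodes. Indeed, approximate the given nodes by a sequence of tuples of distinct nodes. With probability at least $1-\delta$ the conclusion holds for infinitely many of them, and a convergent subsequence of the bounded coefficients proves it in the limit.

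Let $h_1,\dots,h_m$ be the columns of the matrix with rows $g_i$, and let $\Upsilon=\operatorname{diag}(y_i)$. Let $K$ be the square matrix with columns $\Upsilon^eh_c$, for $0\le e<t$ and $1\le c\le m$. If the $h_c$ are indicators of disjoint sets of size $t$, then $\det K$ is, up to sign, a product of nonzero Vandermonde determinants. So $\det K\ne0$ almost surely.

By Cramer's rule, each entry of each $\Theta_e$ equals $\det K'/\det K$, where $K'$ is obtained by replacing one column $\Upsilon^eh_c$ with some $\Upsilon^uh_{c'}$. Relabel so that $c'=1$ and $c\in\{1,2\}$, and condition on $h_3,\dots,h_m$.

*Second moments.* For a row set $S$ and an exponent set $I$ of equal size, let $v_I(S)=|\det(y_i^p)_{i\in S,\,p\in I}|$. Write $I_p=\{0,\dots,p-1\}$ and $v(S)=v_{I_{|S|}}(S)$. By Laplace expansion, both determinants have the form

$$\sum_{S\cap S'=\emptyset}\pm\Big(\prod_{i\in S}h_{1,i}\prod_{i\in S'}h_{2,i}\Big)\,v_I(S)\,v_{I'}(S')\,\omega(S\cup S'),$$

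where $|S|=|I|$ and $|S'|=|I'|$. Here $\omega(S\cup S')$ is the minor of the remaining columns on the remaining rows.

For $K$ we have $(I,I')=(I_t,I_t)$. For $K'$ the pair is $((I_t\setminus\{e\})\cup\{u\},\,I_t)$ if $c=1$, and $(I_t\cup\{u\},\,I_t\setminus\{e\})$ if $c=2$. The monomials are orthonormal, so each conditional second moment is the sum of the squared coefficients.

Each of these exponent sets has some size $p\le t+1$. It either equals $I_p$ or comes from $I_p$ by replacing one element with some $u'\le u$. In the second case, Cramer's rule shows that $v_I(S)/v(S)$ is the modulus of a coefficient of the polynomial that interpolates $y^{u'}$ on $S$.

In Newton's form of that polynomial, the divided difference of order $i$ is at most $\binom{u'}i\le u^i$ in modulus. The corresponding basis polynomial has coefficients at most $2^i$ in modulus. Summing over $i\le t$ gives

$$v_I(S)\le(2u)^{t+1}v(S).\tag{6}$$

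For $c=2$ we must also rebalance the sizes $|S|=t+1$ and $|S'|=t-1$. The polynomial $y\prod_{i'\in S'}(y-y_{i'})$ is monic of degree $t$, so its divided difference on $S$ equals one:

$$1=\sum_{i\in S}\frac{y_i\prod_{i'\in S'}(y_i-y_{i'})}{\prod_{i'\in S\setminus\{i\}}(y_i-y_{i'})}.$$

Multiplying by $v(S)v(S')$ and using $|y_i|\le1$ yields

$$v(S)v(S')\le\sum_{i\in S}v(S\setminus\{i\})\,v(S'\cup\{i\}).\tag{7}$$

Moving $i$ from $S$ to $S'$ leaves $\omega(S\cup S')$ unchanged, and each pair of sets of size $t$ arises in $t$ ways. So (6), (7) and the Cauchy–Schwarz inequality give, for both values of $c$,

$$\mathbb E(\det K')^2\le t(t+1)(2u)^{4t+4}\,\mathbb E(\det K)^2.$$

*Tail bounds.* Put $\delta'=\delta/(2tm^2)$. By Markov's inequality, $(\det K')^2\le\mathbb E(\det K')^2/\delta'$ except with probability $\delta'$. Almost surely, $\det K$ is a nonzero polynomial of degree $2t$ in $(h_1,h_2)$. By the Carbery–Wright inequality,

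$$|\det K|\ge\big(\delta'/O(t)\big)^{2t}\big(\mathbb E(\det K)^2\big)^{1/2}$$

except with probability $\delta'$. The entry is therefore at most $(um/\delta)^{O(t)}$ in modulus. A union bound over the $tm^2$ entries completes the proof. ∎

We always choose the solution of least Frobenius norm, which is a function of the given rows alone.

### A.3 Proof of Lemma 3.3

Assume $n_\pm\le D$, and scale $H$ so that $b=1/2$. After halving $a$ if necessary, $a\le1/4$. All eigenvalues $\lambda_i$ of $H$ have modulus at least $\mu=\eta/2$.

We first prove a claim. For a standard Gaussian $G$, with probability at least $1-\eta/4$, there is a matrix polynomial $\mathcal P(x)=\sum_ex^e\mathcal P_e$ with $\mathcal P(0)=I$, of degree within the bound of the lemma, such that

$$\Big\|\sum_eH^eG\,\mathcal P_e\Big\|_F\le\eta^2/2.\tag{8}$$

Work in an eigenbasis of $H$. The rows $g_i$ of $G$ are independent standard Gaussians, and row $i$ of the matrix in (8) is $g_i\mathcal P(\lambda_i)$. We discard four events, each of probability at most $\eta/16$. The first is $\|G\|_F>4D/\sqrt\eta$.

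*Eigenvalues with $|\lambda_i|>1$.* There are at most $n_-+n_+$ of these. Let $t_1=\lceil(n_-+n_++1)/m\rceil$ and $u=\lceil c_2t_1L\rceil$, for a large absolute constant $c_2$. Apply Lemma A.1 to their rows, with nodes $1/\lambda_i$ and failure probability $\eta/16$. The polynomial

$$\mathcal A(x)=I-\sum_{e<t_1}x^{u-e}\Theta_e$$

then satisfies $g_i\mathcal A(\lambda_i)=0$ on these rows.

The coefficient bound gives $\sum_e\|\Theta_e\|_2\le2^{O(t_1(L+\log c_2))}$, which is at most $2^{u/2}$ for large $c_2$. Every exponent $u-e$ exceeds $u-t_1$. Hence, again for large $c_2$,

$$\|\mathcal A(x)\|_2\le2^u\quad(|x|\le1),\qquad\|\mathcal A(x)-I\|_2\le2^{t_1-u/2}\le\frac\eta{64D}\quad(|x|\le\tfrac12).\tag{9}$$

*Eigenvalues in $(-1/2,a)$.* There are at most $n_-$ of these. Condition on the rows that define $\mathcal A$. The vectors $g_i\mathcal A(\lambda_i)$ for the present eigenvalues are independent centered Gaussians. By (9), the eigenvalues $\chi$ of their covariances satisfy $|\chi-1|\le3\eta/(64D)$.

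Their joint relative entropy from standard Gaussians is

$$\tfrac12\sum(\chi-1-\ln\chi)\le\tfrac12\sum(\chi-1)^2\le\tfrac12(3\eta/64)^2,$$

since there are at most $D^2$ terms. By Pinsker's inequality, they can be coupled to equal standard Gaussians except with probability $\eta/16$.

Apply Lemma A.1 to these vectors, with nodes $\mu/\lambda_i$ and failure probability $\eta/16$. Take both of its degree parameters equal to $t_2=\lceil(n_-+1)/m\rceil$. We obtain

$$\mathcal B(x)=I-\sum_{e<t_2}(x/\mu)^{t_2-e}\Theta'_e,$$

with $g_i\mathcal A(\lambda_i)\mathcal B(\lambda_i)=0$ on these rows and $\|\mathcal B(x)\|_2\le2^{O(t_2L)}$ for $|x|\le1$.

*The remaining eigenvalues.* Let $p$ be the Chebyshev polynomial of degree $t_3$ for the interval $[a,1/2]$, normalized by $p(0)=1$. On that interval $|p|\le2e^{-t_3\sqrt a}$. The affine map from $[a,1/2]$ onto $[-1,1]$ sends $[-1,1]$ into $[-11,11]$, so $|p|\le22^{t_3}$ on $[-1,1]$. Define

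$$\mathcal P(x)=\mathcal A(x)\,\mathcal B(x)\,p(x)\,(1-x^2)^{t_4}.$$

Then $\mathcal P(0)=I$, and the rows of the first two groups vanish. Every other eigenvalue is covered by one of the bounds

$$\|\mathcal P(x)\|_2\le\begin{cases}2^{O(t_2L)}e^{-t_3\sqrt a},&a\le x\le1/2,\\2^{u+O(t_2L)}\,22^{t_3}(3/4)^{t_4},&1/2\le|x|\le1.\end{cases}$$

Choose $t_3=\Theta(t_2L/\sqrt a)$, and then $t_4=\Theta(u+t_3)$, so that both bounds are at most $\eta^4/8$. Since $\|G\|_F\le4\eta^{-3/2}$, (8) follows. The degree of $\mathcal P$ is $O(t_1L+t_2L/\sqrt a)$, which proves the claim.

*A general right-hand side.* The case $R=0$ is immediate. Otherwise put $G'=G+\eta R/\|R\|_F$. By Pinsker's inequality, the law of $G'$ is within total variation distance $\eta/2$ of the standard Gaussian law. So with probability at least $1-\eta$, the claim holds for both $G$ and $G'$, each with its own polynomial.

Let $t$ be the degree bound. The columns of $H^eG$ and $H^eG'$ lie in $\mathcal K_t$ for $1\le e\le t$. Hence $G$ and $G'$ are each within distance $\eta^2/2$ of a matrix with columns in $\mathcal K_t$. It follows that $R=\|R\|_F(G'-G)/\eta$ is within distance $\eta\|R\|_F$ of such a matrix. This is the stopping condition. ∎

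### A.4 Proof of Lemma 3.4

Write $\hat Z=B^{1/2}Z$. Split a vector as $z=z_++z_-$ along the eigenspaces of $M$ above and below $s$.

*The filter.* Let $x$ be an eigenvalue of $M$ and put $y=x-s$, so that $\gamma\le|y|<2$. With $h=2^{-i}$ we have $|f_i(x)|=|h+y|/|h-y|$. This is at least $1$ if $y>0$ and at most $1$ if $y<0$. Some $i$ satisfies $h/2\le|y|\le h$, and that factor is at least $3$ or at most $1/3$, respectively. Therefore

$$\|F(M)z_+\|\ge3\|z_+\|,\qquad\|F(M)z_-\|\le\tfrac13\|z_-\|.\tag{10}$$

For $y>0$, at most two indices have $y/2<h<2y$, and each of those factors is at most $4/\gamma$. The other factors have product at most $\prod_{i\ge1}\big(\frac{1+2^{-i}}{1-2^{-i}}\big)^2<70$. So the product of any subset of the $f_i(M)$ has norm at most $\Gamma=2^{11}\gamma^{-2}$.

*One sweep.* A call has right-hand side $R=B^{1/2}(M-(s-h)I)\hat Z$, so $\|R\|_F\le2^{\Lambda+2}\|\hat Z\|_F$. If it returns $Z'$ with residual $E$, then

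$$\|\hat Z'-f_i(M)\hat Z\|_F=\|((s+h)I-M)^{-1}B^{-1/2}E\|_F\le\eta'\|\hat Z\|_F,\qquad\eta'=2^{2\Lambda+2}\eta/\gamma.$$

A sweep starts with $\|\hat Z\|_F\le\sqrt m$. Put $\vartheta_0=2^{14\Lambda}$ and $\xi=\gamma/(12\vartheta_0)$. As long as the earlier iterates of the sweep have norm at most $2\Gamma\sqrt m$, the accumulated error is at most

$$2(J+2)\Gamma^2\eta'\sqrt m\le2^{89\Lambda}\eta\le\xi.$$

The next iterate then obeys the same norm bound. By induction, the sweep produces $F(M)\hat Z+\Xi$ before orthonormalization, with $\|\Xi\|_2\le\xi$.

*Convergence.* Let $c\in\{k,k+1\}$ with $c\le n_s$. Let $\vartheta$ be the largest ratio $\|z_-\|/\|z_+\|$ over nonzero $z$ in the range of $\hat Z_c$. Gram–Schmidt does not change this range.

Let $U_+$ be an orthonormal basis of the upper eigenspace. Then $U_+^\top B^{1/2}\Omega_c=(U_+^\top BU_+)^{1/2}\Omega'$, where $\Omega'$ is a standard Gaussian $n_s\times c$ matrix. Put $\delta'=2^{-7\Lambda}$. A $c\times c$ standard Gaussian matrix has smallest singular value at least $\delta'/\sqrt c$, except with probability $\delta'$ (Edelman, 1988). Also $\|\Omega\|_F\le D/\sqrt{\delta'}$ except with probability $\delta'$. So with probability at least $1-3\delta'\ge1-2^{-6\Lambda}$, for each admissible $c$, the initial block has rank $c$ and

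$$\vartheta\le2^{2\Lambda}(D/\delta')^{3/2}\le\vartheta_0.$$

Whenever $\vartheta\le\vartheta_0$, a unit vector in the range has $\|z_+\|\ge1/(2\vartheta_0)$. By (10), its image under a sweep has upper part of norm at least $3\|z_+\|-\xi\ge\|z_+\|$. Its lower part has norm at most $\|z_-\|/3+\xi$. The first $c$ columns thus remain independent, and the new ratio is at most $\vartheta/3+\gamma/6\le\vartheta_0$. After $q$ sweeps,

$$\vartheta\le3^{-q}\vartheta_0+\gamma/4\le\gamma/2.$$

*The decision.* If $c\le n_s$, every nonzero $z$ in the final range satisfies

$$z^\top(M-sI)z\ge\gamma\|z_+\|^2-2\|z_-\|^2>0.$$

Hence $Z_c^\top H_sZ_c\prec0$. Conversely, $Z_c^\top H_sZ_c\prec0$ implies $n_s\ge c$ by the Courant–Fischer theorem.

*The output.* If $n_s=k$, the upper eigenspace is the range of $(\bar U;\bar V)$. Take $z=\hat Z_kv$ with $v\ne0$. The first block of $z_+$ lies in the range of $\bar U$ and has norm $\|z_+\|/\sqrt2$. The first block of $z_-$ has norm at most $\gamma\|z_+\|/2$. Their sum is $C_{xx}^{1/2}\Phi v$. It is therefore nonzero, and the sine of its angle to the range of $\bar U$ is at most $\gamma/\sqrt2\le\epsilon$. The same argument applies to $\Psi$. ∎
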